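\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ii}{\mathbf{i}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}

\begin{document}

\begin{frontmatter}

\title{Circulant approximations that are nearly optimal at every rank, and preconditioners for functions of Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A circulant preconditioner $D$ for a matrix $B$ is usually justified by a splitting $B=D+R+E$, where $R$ has low rank and $E$ has small spectral norm. We prove that for every square matrix $B$ and every $0<\delta\le1$, a single circulant $X$ competes with all such splittings at once: whenever $\rank R\le r$ and $\|E\|\le\epsilon$, the difference $B-X$ is the sum of a matrix of rank $O(r/\delta)$ and a matrix of norm at most $(2+\delta)\epsilon$. The constant $2$ is best possible, even for Toeplitz matrices. A circulant that serves all $\epsilon\ge\tau>0$ is computed from $B$ alone by $O(\log^2(2+\|B\|/\tau))$ dense matrix operations in exact arithmetic. The construction works in every unital $*$-algebra of matrices. For invertible $B$ and $\epsilon\le1/2$ we prove a corresponding result for $D^{-1}B-I$. For Hermitian $B$ and algebras diagonalised by a unitary matrix, we also treat absolute value preconditioning. As an application, we obtain proper clusters for entire functions $g$ of Toeplitz matrices with a continuous generating function $f$, provided that these matrix functions are invertible and that $g\circ f$ has finitely many zeros, of finite order, near which $f$ is smooth.
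\end{abstract}

\begin{keyword}
Circulant preconditioners \sep Optimal rank preconditioners \sep Matrix algebras \sep Functions of Toeplitz matrices \sep Clustering
\MSC 65F08 \sep 65F10 \sep 65F55 \sep 15A16 \sep 15B05
\end{keyword}

\end{frontmatter}

\section{Introduction}

Let $A_n[f]$ be the Toeplitz matrix generated by a continuous $2\pi$-periodic function $f$, and let $c_n[f]$ be its optimal circulant preconditioner \cite{TChan}. For $g(z)=e^z$, $\sin z$ and $\cos z$, Hon \cite{Hon} proposed to precondition $g(A_n[f])$ by $g(c_n[f])$. He showed that the preconditioned matrix is the identity plus a matrix of bounded rank plus a matrix of small norm, as long as $\|g(c_n[f])^{-1}\|$ stays bounded. Throughout, $\|\cdot\|$ is the spectral norm.

The word ``optimal'' refers here to the Frobenius norm, whereas success is measured by a rank and a spectral norm. The two criteria can disagree badly. For $g=\sin$ and $f=1-\cos\theta$, the preconditioner $g(c_n[f])$ leaves at least $\lfloor\sqrt n/4\rfloor$ outlying eigenvalues, while other circulants leave a bounded number (Section \ref{sec:examples}). In this paper we look for a preconditioner that is nearly optimal for the criterion by which it is judged.

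Many circulant preconditioners have been designed since \cite{Strang,TChan}. There are results for nonvanishing generating functions \cite{ChanYeung}, for functions with zeros \cite{PottsSteidl,ChanYipNg}, for indefinite and symmetrised systems \cite{ChanPottsSteidl,PestanaWathen}, and for analytic functions of Hermitian Toeplitz matrices \cite{Hon2}. Each covers a particular class of matrices. Oseledets and Tyrtyshnikov \cite{OT} proposed instead to minimise the rank directly. To state their problem, write
\[
\cS(r,\epsilon)=\{R+E:\ \rank R\le r,\ \|E\|\le\epsilon\}
\]
for the set of matrices with at most $r$ singular values greater than $\epsilon$. Given a matrix $B$, an algebra $\cA$ and an accuracy $\epsilon$, one has to find $D\in\cA$ that attains
\begin{equation}\label{eq:rho}
\rho(\epsilon)=\min\{r:\ B-D\in\cS(r,\epsilon)\text{ for some }D\in\cA\};
\end{equation}
see also \cite[Problem 1]{TDT}. The method used in \cite{OT,TDT} is a form of cross approximation, for which we know of no worst-case guarantee.

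For circulants, (\ref{eq:rho}) is a problem of approximation by a diagonal plus a low rank matrix in the Fourier basis. Its positive semidefinite version is NP-hard \cite{TVZ}. Trace minimisation recovers an exact splitting under an incoherence assumption \cite{SCPW}. The approximation in \cite{MMW}, which also allows a larger rank, has an additive error proportional to the Frobenius norm of the data. Work on optimal scaling \cite{JLM,DET,Li} concerns condition numbers or distances in which every eigenvalue counts, so that outliers of arbitrary size are not discounted.

In the absence of outliers, the preconditioner of \cite{Hon} is in fact within a factor $2$ of the best one. Let $A$ be Hermitian, let $c(A)$ be its optimal circulant, and let $D$ be a positive definite circulant such that the spectrum of $D^{-1}e^A$ lies in $[e^{-\epsilon},e^{\epsilon}]$. The logarithm is operator monotone, so $\|A-\log D\|\le\epsilon$ and hence $\|c(A)-\log D\|\le\epsilon$. Thus the spectrum of $e^{-c(A)}e^A$ lies in $[e^{-2\epsilon},e^{2\epsilon}]$. A similar bound for Jacobi scaling is given in \cite{JLM}.

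We show that a different construction keeps this factor for all ranks simultaneously. Let $\cA$ be any unital $*$-algebra of matrices and let $0<\delta\le1$. The letter $K$ denotes absolute constants. Our main result, Theorem \ref{thm:main}, gives for every square matrix $B$ one $X\in\cA$ such that
\begin{equation}\label{eq:intro}
B-D\in\cS(r,\epsilon)\quad\Longrightarrow\quad B-X\in\cS\big(Kr/\delta,\,(2+\delta)\epsilon\big)
\end{equation}
for all $D\in\cA$, all $r$ and all $\epsilon$. Nothing is assumed about the size or the singular vectors of the low rank part. The constant $2$ cannot be lowered. If (\ref{eq:intro}) is required only for $\epsilon\ge\tau>0$, then $X$ is computed by $O(\log^2(2+\|B\|/\tau))$ dense matrix operations. If it is required for one prescribed $\epsilon>0$, polynomially many operations give the factor $1+\delta$. This solves (\ref{eq:rho}) up to a factor $K/\delta$ in the rank and $1+\delta$ in the accuracy.

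For invertible $B$ and $\epsilon\le1/2$ we prove the analogue of (\ref{eq:intro}) for $D^{-1}B-I$, with the norm bound $(2+\delta)\epsilon/(1-\epsilon)$. When $B$ is also Hermitian and $\cA$ consists of the matrices diagonalised by a fixed unitary matrix, we prove it for $|D|^{-1/2}(B-D)|D|^{-1/2}$, which is the quantity relevant to CG and MINRES. The rank and norm bounds do not involve $n$ or the condition number of $B$. In either of these two senses, therefore, our construction yields a proper cluster whenever any preconditioner from the algebra does. We use this to treat $g(A_n[f])$ when $g\circ f$ has finitely many zeros of finite order and $f$ is smooth near them. Such zeros are excluded by the hypothesis of \cite{Hon}.

Three ideas are borrowed. The iteration of Section \ref{sec:balance} is the fixed point iteration for the mean defined by the S-divergence \cite{ChebbiMoakher,Sra}, applied to a unitary orbit. Its enlargement to a $2\times2$ block matrix imitates the reduction of location estimation to scatter estimation in robust statistics \cite{KentTyler}. The telescoping sum in the proof of Theorem \ref{thm:main} is modelled on the fundamental lemma of real interpolation \cite{BL}.

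All operation counts refer to exact arithmetic. A \emph{matrix operation} is a sum, product, inversion or singular value decomposition of order at most $2n$, or an orthogonal projection onto the algebra. The main construction thus costs more than one dense solve, and its constants are large. For one prescribed accuracy we also give a version that uses only matrix-vector products. Our results bound the number of outliers and not their size.

Section \ref{sec:c} contains the properties of the optimal preconditioner that we need, and Section \ref{sec:balance} contains two balancing procedures. The main theorem is proved in Section \ref{sec:split}. Section \ref{sec:spectra} deals with preconditioned matrices and Section \ref{sec:toeplitz} with functions of Toeplitz matrices. Section \ref{sec:examples} gives examples, including those that show sharpness.

\section{Properties of the optimal preconditioner}\label{sec:c}

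From now on $\cA\subseteq\mathbb{C}^{n\times n}$ is an algebra that contains $I$ and is closed under conjugate transposition. Every such algebra has the form
\[
U\Big(\bigoplus_i\mathbb{C}^{n_i\times n_i}\otimes I_{m_i}\Big)U^*
\]
with $U$ unitary, and we suppose it given in this form. We write $\cA_U$ for the algebra of all matrices diagonalised by $U$. Circulant, multilevel circulant, trigonometric and Hartley algebras are of this last type.

Spectral projections of Hermitian elements of $\cA$ belong to $\cA$. Moreover, taking singular value decompositions block by block, we can apply any function to the singular values of an element of $\cA$ without leaving $\cA$. For any matrix $Z$, let $[Z]_t$ be the result of replacing each singular value $\sigma$ by $\min(\sigma,t)$. Then
\[
Z\in\cS(k,t)\quad\Longleftrightarrow\quad\rank(Z-[Z]_t)\le k .
\]
We allow non-integer $k$. The sets $\cS(k,t)$ are closed, and $\cS(k,t)+\cS(k',t')\subseteq\cS(k+k',t+t')$. A \emph{splitting} of $B$ is an identity $B=D+R+E$ with $D\in\cA$.

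Let $c(Z)$ be the element of $\cA$ nearest to $Z$ in the Frobenius norm. It is the average of $V^*ZV$ over the group of unitary matrices $V$ that commute with $\cA$. This formula gives the following standard facts.

\begin{lemma}\label{lem:c}
The map $c$ is linear and preserves traces, adjoints and positive definiteness. It does not increase the spectral norm or the trace norm. If $X,Y\in\cA$, then $c(XZY)=Xc(Z)Y$.
\end{lemma}

The map $c$ does not preserve low rank. It nearly does so, however, for a low rank matrix that is close to $\cA$. As a result, $c(B-R)=D+c(E)$ depends very little on which splitting of $B$ is used.

\begin{lemma}\label{lem:two}
Let $B=D+R+E=D'+R'+E'$ be two splittings with $\rank R+\rank R'\le k$ and $\|E\|+\|E'\|\le\eta$. Then for $0<\theta\le1$,
\[
c(B-R')-c(B-R)\in\cS(3k/\theta,\ \theta\eta).
\]
\end{lemma}

\begin{proof}
Put $N=R-R'$ and $Z=D'-D\in\cA$. Then $\rank N\le k$ and $\|N-Z\|\le\eta$, so $Z\in\cS(k,\eta)$. Let $\Pi\in\cA$ be the spectral projection of $ZZ^*$ for $[0,\eta^2]$. We have $\rank(I-\Pi)\le k$ and $\|\Pi N\|\le2\eta$. Hence $\Pi c(N)=c(\Pi N)$ has trace norm at most $2k\eta$, and it belongs to $\cS(2k/\theta,\theta\eta)$. The remaining part $(I-\Pi)c(N)$ has rank at most $k$.
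\end{proof}

\section{Preliminaries on balancing}\label{sec:balance}

In this section we recover an unknown element of $\cA$ up to constant factors, apart from $O(r)$ directions.

\begin{definition}
For Hermitian matrices we write $X\preceq_rY$ if $Y-X$ has at most $r$ negative eigenvalues. Equivalently, $x^*Xx\le x^*Yx$ on a subspace of codimension at most $r$. We omit the subscript when $r=0$.
\end{definition}

If $X\preceq_rY\preceq_sZ$, then $X\preceq_{r+s}Z$. The relation $\preceq_r$ is preserved by $X\mapsto V^*XV$ for any rectangular $V$. For positive definite matrices, $X\preceq_rY$ means that at most $r$ eigenvalues of $Y^{-1}X$ exceed $1$, and so it is equivalent to $Y^{-1}\preceq_rX^{-1}$.

\begin{lemma}\label{lem:balance}
Let $\alpha I\preceq\Sigma\preceq\beta I$ with $\alpha>0$. Define positive definite matrices in $\cA$ by
\begin{equation}\label{eq:iter}
P_0=\beta I,\qquad P_{k+1}=\Phi(P_k),\qquad \Phi(P)=\tfrac12\,\big[c\big((P+\Sigma)^{-1}\big)\big]^{-1},
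\end{equation}
and let $T=1+\lceil17\ln(\beta/\alpha)\rceil$. Suppose that $D\in\cA$ is positive definite and $aD\preceq_r\Sigma\preceq_rbD$, where $a,b>0$. Then
\[
\tfrac a2D\preceq_{4r}P_k\quad\text{for all }k,\qquad\text{and}\qquad P_T\preceq_{8r}3bD .
\]
\end{lemma}

\begin{proof}
The map $\Phi$ preserves the order $\preceq$, and $\Phi(\beta I)\preceq\beta I$ and $\Phi(\alpha I)\succeq\alpha I$. Therefore
\begin{equation}\label{eq:mono}
\beta I=P_0\succeq P_1\succeq P_2\succeq\dots\succeq\alpha I .
\end{equation}

We first prove the lower bound. Put
\[
G=aP_k^{-1/2}DP_k^{-1/2}\in\cA,\qquad W=P_k^{1/2}(P_k+\Sigma)^{-1}P_k^{1/2}.
\]
Then $W\preceq I$ and $W\preceq_r(I+G)^{-1}$. The inequality $P_{k+1}\preceq P_k$ says that $c(W)\succeq I/2$. Let $\Pi\in\cA$ be the spectral projection of $G$ for $(2,\infty)$, and let $q$ be its rank. The compression of $W$ to the range of $\Pi$ has at most $r$ eigenvalues above $1/3$. Hence
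\[
\frac q2\le\tr\big(\Pi c(W)\big)=\tr(\Pi W)\le\frac q3+\frac{2r}3 .
\]
Thus $q\le4r$, which is the first claim.

For the upper bound put $N=P_k+bD\in\cA$. The positive definite matrix $N^{1/2}(P_k+\Sigma)^{-1}N^{1/2}$ has at most $r$ eigenvalues below $1$. It therefore dominates $I-Q$ for an orthogonal projection $Q$ of rank at most $r$. Applying $c$ gives
\[
\tfrac12N^{1/2}P_{k+1}^{-1}N^{1/2}\succeq I-c(Q).
\]
Since $c(Q)\succeq0$ has trace at most $r$, at most $4r$ of its eigenvalues exceed $1/4$. It follows that
\begin{equation}\label{eq:contract}
P_{k+1}\preceq_{4r}\tfrac23(P_k+bD).
\end{equation}

The exceptional directions in (\ref{eq:contract}) may change with $k$, and we must show that they do not accumulate. Let the $q$ columns of $V$ be an orthonormal basis of the positive spectral subspace of $P_T-3bD$, and put $H_k=V^*P_kV$. By (\ref{eq:mono}), $bV^*DV\preceq H_k/3$ for $k\le T$. So for $k<T$ we have both $H_{k+1}\preceq H_k$ and $H_{k+1}\preceq_{4r}\frac89H_k$. Suppose that $q>8r$. Then
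\[
\det H_{k+1}\le(8/9)^{q-4r}\det H_k\le(8/9)^{q/2}\det H_k ,
\]
and (\ref{eq:mono}) gives $\alpha^q\le(8/9)^{Tq/2}\beta^q$. As $2/\ln(9/8)<17$, this contradicts the choice of $T$.
\end{proof}

We call $P_T$ the \emph{balanced matrix} of $\Sigma$ in $\cA$. Unless stated otherwise, $\alpha$ and $\beta$ are the extreme eigenvalues of $\Sigma$. The next lemma is a substitute for indefinite matrices, and is used only in Theorem \ref{thm:herm}. We write $|D|=(D^*D)^{1/2}$ and $\cond B=\|B\|\,\|B^{-1}\|$.

\begin{lemma}\label{lem:indef}
Let $B$ be Hermitian and invertible. With $O(1+n\log\cond B)$ matrix operations one can compute a positive definite $P\in\cA_U$ such that $\|P^{-1/2}BP^{-1/2}\|\le(2\cond B)^n$ and the following holds. If $D\in\cA_U$ is Hermitian and invertible and
\[
|D|^{-1/2}(B-D)|D|^{-1/2}\in\cS(r,\tfrac12),
\]
then at most $6r$ eigenvalues of $P^{-1}|D|$ lie outside $[\frac19,9]$.
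\end{lemma}

\begin{proof}
We may take $U=I$. For a positive diagonal matrix $P$ put $M=P^{-1/2}BP^{-1/2}$ and $L(M)=(I+\ii M)^{-1}$. Let $z_j=L(M)_{jj}$ and $w_j=\operatorname{Re}z_j$. The Hermitian part of $L(M)$ is $L(M)^*L(M)$, so $|z_j|^2\le w_j$. Consider
\[
\Psi(P)=\det\big(|M|+|M|^{-1}\big)=\frac{|\det(P+\ii B)|^2}{\det P\,|\det B|}\ \ge\ 2^n .
\]
Multiplying $P_{jj}$ by $t>0$ multiplies $\Psi$ by
\[
\frac{|1+(t-1)z_j|^2}{t}\le\frac{1-w_j}{t}+tw_j .
\]
This is less than $\sqrt{8/9}$ if $w_j<1/3$ and $t=\sqrt2$, or if $w_j>2/3$ and $t=1/\sqrt2$. Start from $P=\|B\|I$, where $\Psi\le(2\cond B)^n$. After at most $17n\ln\cond B$ such steps, all $w_j$ lie in $[\frac13,\frac23]$. This defines $P$, and $\|M\|\le\Psi(P)\le(2\cond B)^n$.

Now let $G=P^{-1}D=\operatorname{diag}(g_j)$ and $S=|G|^{1/2}$. Then $M=G+S(R+E)S$ with $R,E$ Hermitian, $\rank R\le r$ and $\|E\|\le1/2$. For $M_0=G+SES$ we have
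\[
L(M_0)=L(G)-\ii L(G)S\,E\big(I+\ii SL(G)SE\big)^{-1}SL(G).
\]
Since $\|SL(G)S\|\le1$, the factor $E(I+\ii SL(G)SE)^{-1}$ has norm at most $1$. Hence $w_j^0=\operatorname{Re}L(M_0)_{jj}$ satisfies
\[
\Big|w_j^0-\frac1{1+g_j^2}\Big|\le\frac{|g_j|}{1+g_j^2}.
\]
Thus $w_j^0<1/6$ if $|g_j|>9$, and $w_j^0>5/6$ if $|g_j|<1/9$. In both cases $|w_j-w_j^0|>1/6$.

On the other hand, $L(M)-L(M_0)$ has rank at most $r$. Its norm is at most $1$, because $2L(M)-I$ and $2L(M_0)-I$ are unitary. So its trace norm is at most $r$, and $\sum_j|w_j-w_j^0|\le r$. The claim follows.
\end{proof}

\section{Splittings of nearly optimal rank}\label{sec:split}

In this section $B$ is an arbitrary matrix in $\mathbb{C}^{n\times n}$, and $\rho$ is the optimal rank (\ref{eq:rho}).

\subsection{One prescribed accuracy}

Lemma \ref{lem:balance} recovers a matrix only up to constant factors. We now embed $B$ in a positive definite matrix for which a constant factor corresponds to an additive error $O(\epsilon)$ in $B$, however small $\epsilon$ is. Fix $\epsilon>0$ and put
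\[
F_Z=\begin{bmatrix}I&0\\ Z/\epsilon&I\end{bmatrix},\qquad\Sigma_Z=F_ZF_Z^* .
\]
The $2\times2$ block matrices with blocks in $\cA$ form a unital $*$-algebra, which we denote by $\cA^{2\times2}$.

\begin{theorem}\label{thm:one}
Let $P=[P_{ij}]_{i,j=1}^2$ be the balanced matrix of $\Sigma_B$ in $\cA^{2\times2}$, and let $X=\epsilon P_{21}P_{11}^{-1}\in\cA$. Then
\[
B-X\in\cS\big(13\rho(\epsilon),\ 13\epsilon\big).
\]
The computation of $X$ takes $O(\log(2+\|B\|/\epsilon))$ matrix operations.
\end{theorem}

\begin{proof}
We have $F_YF_Z=F_{Y+Z}$. In particular $F_B^{-1}=F_{-B}$, so $\cond\Sigma_B\le(1+\|B\|/\epsilon)^4$. This gives the operation count.

Let $B=D+R+E$ be a splitting with $\rank R\le r=\rho(\epsilon)$ and $\|E\|\le\epsilon$. Then $F_B=F_DF_{R+E}$. Both $F_E$ and its inverse have norm at most $\sqrt3$, and $F_{R+E}^*$ agrees with $F_E^*$ on a subspace of codimension at most $r$. Hence
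\[
\tfrac13\Sigma_D\preceq_r\Sigma_B\preceq_r3\Sigma_D .
\]
Since $\Sigma_D\in\cA^{2\times2}$, Lemma \ref{lem:balance} gives, for the iterates $P_k$ of (\ref{eq:iter}) and for $P=P_T$,
\begin{equation}\label{eq:sandwich}
\Sigma_B\preceq_{5r}18P_k\quad\text{for all }k,\qquad P\preceq_{8r}9\Sigma_D .
\end{equation}

Let $J_Z=[\,-Z/\epsilon\ \ I\,]$. Direct multiplication shows that
\begin{align*}
J_Z\Sigma_YJ_Z^*&=I+\epsilon^{-2}(Y-Z)(Y-Z)^*,\\
J_ZPJ_Z^*&=P_{22}-P_{21}P_{11}^{-1}P_{12}+\epsilon^{-2}(Z-X)P_{11}(Z-X)^* .
\end{align*}
The second identity gives $J_XPJ_X^*\preceq J_DPJ_D^*$. Therefore
\begin{align*}
I+\epsilon^{-2}(B-X)(B-X)^*&=J_X\Sigma_BJ_X^*\preceq_{5r}18J_XPJ_X^*\\
&\preceq18J_DPJ_D^*\preceq_{8r}162J_D\Sigma_DJ_D^*=162I .
\end{align*}
So at most $13r$ singular values of $B-X$ exceed $\sqrt{161}\,\epsilon<13\epsilon$.
\end{proof}

Once the large low rank part has been removed, a convex relaxation loses only a constant factor in the rank.

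\begin{corollary}\label{cor:scheme}
For $\epsilon>0$ and $0<\delta\le1$ one can compute $X\in\cA$ with
\[
B-X\in\cS\big(K\rho(\epsilon)/\delta,\ (1+\delta)\epsilon\big)
\]
by $O(\log(2+\|B\|/\epsilon)+n^2/\delta^2)$ matrix operations.
\end{corollary}

\begin{proof}
Let $r=\rho(\epsilon)$. Theorem \ref{thm:one} provides a splitting $B=X_1+R_1+E_1$ with $\rank R_1\le13r$ and $\|E_1\|\le13\epsilon$. For $Y\in\cA$ put
\[
h(Y)=\sum_j\max\big(\sigma_j(E_1-Y)-\epsilon,\,0\big).
\]
This is the distance, in the trace norm, from $E_1-Y$ to the spectral norm ball of radius $\epsilon$. So $h$ is convex and has Lipschitz constant $\sqrt n$ in the Frobenius norm.

Take a splitting $B=D+R+E$ with $\rank R\le r$ and $\|E\|\le\epsilon$. Then $Z=D-X_1$ lies in $\cS(14r,14\epsilon)$. For $Y_0=[Z]_{14\epsilon}\in\cA$, the matrix
\[
E_1-Y_0=E+(R-R_1)+(Z-Y_0)
\]
lies in $\cS(28r,\epsilon)$ and has norm at most $27\epsilon$. Hence $h(Y_0)\le728r\epsilon$.

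Since $\|Y_0\|_F\le14\epsilon\sqrt n$, the subgradient method on $\cA$, started at $0$, finds in $m$ steps a point $Y$ with $h(Y)\le h(Y_0)+14\epsilon n/\sqrt m$ \cite[Section 3.2]{Nesterov}. Each step needs $O(1)$ matrix operations. Take $m\ge(28n/\delta)^2$. The number of singular values of $E_1-Y$ above $(1+\delta)\epsilon$ is then at most $728r/\delta+1/2$. Being an integer, it is at most $729r/\delta$. Put $X=X_1+Y$.
\end{proof}

\subsection{All accuracies at once}

We come to the main result. Its first assertion says that $X$ is almost the optimal preconditioner of $B-R$, for every splitting of $B$ at the same time.

\begin{theorem}\label{thm:main}
Let $B\in\mathbb{C}^{n\times n}$, $0<\delta\le1$ and $\tau\ge0$. There is $X\in\cA$ such that for every integer $r\ge0$, every $\epsilon\ge\tau$ and every splitting $B=D+R+E$ with $\rank R\le r$ and $\|E\|\le\epsilon$,
\begin{align}
X-D-c(E)&\in\cS\big(Kr/\delta,\ \delta\epsilon\big),\label{eq:strong}\\
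B-X&\in\cS\big(Kr/\delta,\ (2+\delta)\epsilon\big).\label{eq:weak}
\end{align}
If $\tau>0$, then $X$ can be computed by $O(\log^2(2+\|B\|/\tau))$ matrix operations.
\end{theorem}

\begin{proof}
Since $B-X=R+(E-c(E))-(X-D-c(E))$ and $\|E-c(E)\|\le2\epsilon$, it suffices to prove (\ref{eq:strong}). We may assume that $B\ne0$. Let first $\tau>0$, and put $\theta=\delta/131$.

\emph{Construction.} Let $\eta_j=2^{-j}\|B\|$ for $0\le j\le L$, where $L\ge0$ is the least integer with $\eta_L\le\tau$. Apply Theorem \ref{thm:one} with accuracy $\eta_j$ to obtain $X_j$, and put $E_j=[B-X_j]_{13\eta_j}$. This gives splittings
\[
B=X_j+R_j+E_j,\qquad\rank R_j\le13\rho(\eta_j),\qquad\|E_j\|\le13\eta_j .
\]
Here $R_0=0$, because $\rho(\|B\|)=0$. For $i\ge0$ let $j(i)$ be the largest $j\le L$ with $\rank R_j<2^i$. The sequence $j(i)$ is nondecreasing and equals $L$ once $2^i>n$. Put
\[
\mu_i=\eta_{j(i)},\qquad Y_i=c(B-R_{j(i)}),\qquad\Delta_i=Y_{i+1}-Y_i .
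\]
Note that $Y_0=c(B)$. We define
\[
X=Y_0+\sum_{i\ge0}[\Delta_i]_{26\theta\mu_i}\in\cA .
\]
If $\Delta_i\ne0$, then $j(i+1)>j(i)$ and so $\mu_{i+1}\le\mu_i/2$. In particular the sum has at most $L$ nonzero terms, and the whole construction takes $O((L+1)^2)$ matrix operations.

\emph{Comparison of $X$ with $Y_m$.} Apply Lemma \ref{lem:two} to the splittings with indices $j(i)$ and $j(i+1)$. It gives
\[
\Delta_i\in\cS\big(9\cdot2^i/\theta,\ 26\theta\mu_i\big).
\]
For any $m\ge0$ we have
\[
X-Y_m=\sum_{i<m}\big([\Delta_i]_{26\theta\mu_i}-\Delta_i\big)+\sum_{i\ge m}[\Delta_i]_{26\theta\mu_i}.
\]
The $i$th term of the first sum has rank at most $9\cdot2^i/\theta$. The $i$th term of the second sum has norm at most $26\theta\mu_i$, and $\mu_i$ is at least halved after each nonzero term. Summing the two geometric series, we obtain
\begin{equation}\label{eq:glue}
X-Y_m\in\cS\big(9(2^m-1)/\theta,\ 52\theta\mu_m\big).
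\end{equation}

\emph{Comparison with a given splitting.} Let $B=D+R+E$, $r$ and $\epsilon$ be as in the statement. Let $j\le L$ be the largest index with $\eta_j\ge\epsilon$, or let $j=0$ if there is none. In either case $\rho(\eta_j)\le r$, so $\rank R_j\le13r$. Also $\eta_j\le2\epsilon$; when $j=L$ this follows from $\eta_L\le\tau\le\epsilon$.

Let $m\ge0$ be the least integer with $2^m>13r$. Then $2^m-1\le26r$, also when $r=0$. Moreover $j(m)\ge j$, so $\mu_m\le2\epsilon$. Thus $\rank R_{j(m)}\le26r$ and $\|E_{j(m)}\|\le26\epsilon$, and Lemma \ref{lem:two} gives
\[
Y_m-c(B-R)\in\cS(81r/\theta,\ 27\theta\epsilon).
\]
By (\ref{eq:glue}), $X-Y_m\in\cS(234r/\theta,104\theta\epsilon)$. Since $c(B-R)=D+c(E)$, we conclude that
\[
X-D-c(E)\in\cS(315r/\theta,\ 131\theta\epsilon),
\]
which is (\ref{eq:strong}).

\emph{The case $\tau=0$.} By (\ref{eq:glue}) with $m=0$, the matrices constructed above satisfy $\|X-c(B)\|\le52\theta\|B\|$. They therefore have a limit point as $\tau\to0$. The sets $\cS(k,t)$ are closed, so this limit point satisfies (\ref{eq:strong}) for every $\epsilon>0$. For a splitting with $E=0$, let $\epsilon\to0$.
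\end{proof}

\subsection{Computation by matrix-vector products}

A matrix such as $g(A_n[f])$ is often available only through its action on vectors. This suffices for Theorem \ref{thm:one}, with a slightly larger constant.

\begin{proposition}\label{prop:matvec}
Let $\cA=\cA_U$, $\|B\|\le1$ and $0<\epsilon,\zeta<1$. Let an integer $r\ge\rho(\epsilon)$ be given, and put $\ell=\log(2n/(\epsilon\zeta))$. A randomised algorithm finds, with probability at least $1-\zeta$, a matrix $X\in\cA_U$ with $B-X\in\cS(13r,14\epsilon)$. It uses $O((r+\ell)\ell^4)$ products of $B$, $B^*$, $U$ and $U^*$ with vectors, and $O(n)$ further scalar operations per product.
\end{proposition}

\begin{proof}
Use (\ref{eq:iter}) for $\Sigma_B$ with $\beta=1/\alpha=(1+1/\epsilon)^2$, so that $T=O(\ell)$. Let $\xi=1/(20T)$. Suppose that the computed iterates satisfy $\widehat P_0=P_0$ and
\begin{equation}\label{eq:noisy}
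e^{-\xi}\Phi(\widehat P_k)\preceq\widehat P_{k+1}\preceq e^{\xi}\Phi(\widehat P_k).
\end{equation}
The map $\Phi$ preserves order, and $\Phi(tP)\preceq t\Phi(P)$ for $t\ge1$. By induction, $e^{-k\xi}P_k\preceq\widehat P_k\preceq e^{k\xi}P_k$. The proof of Theorem \ref{thm:one} then applies to $\widehat P_T$, with $162$ replaced by $162e^{1/10}<14^2$.

It remains to achieve (\ref{eq:noisy}), given that the earlier steps succeeded. Work in the basis in which $\cA^{2\times2}$ consists of the block diagonal matrices with $2\times2$ blocks, so that $c$ extracts these blocks. Put $M=\widehat P_k^{-1/2}\Sigma_B\widehat P_k^{-1/2}$ and $W=(I+M)^{-1}$. Then
\[
\Phi(\widehat P_k)=\tfrac12\widehat P_k^{1/2}c(W)^{-1}\widehat P_k^{1/2}.
\]
By (\ref{eq:mono}), $\Phi(\widehat P_k)\preceq e^{1/10}\widehat P_k$, so $c(W)\succeq\frac25I$. It is therefore enough to estimate each entry of $c(W)$ within $\xi/20$ and take the Hermitian part.

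We use the estimator of \cite{BKS}. For a vector $z$ of independent random signs,
\[
(Wz)_iz_j=W_{ij}+\sum_{l\ne j}W_{il}z_lz_j,\qquad\sum_l|W_{il}|^2\le1 .
\]
By Hoeffding's inequality, averaging over $O(T^2\log(2nT/\zeta))$ fresh vectors gives all the required entries within $\xi/40$, with probability at least $1-\zeta/T$.

By (\ref{eq:sandwich}), the spectrum of $I+M$ lies in $[1,20]$, except for at most $5r$ larger eigenvalues $\lambda_i$. Multiply a scaled Chebyshev polynomial for $[1,20]$ by $\prod_i(1-\lambda/\lambda_i)$, which has modulus at most $1$ on that interval. As in \cite{AL}, this shows that CG computes $Wz$ within $\xi/40$ in $5r+O(\ell)$ iterations. There are $T$ steps with $O(\ell^3)$ such solves each, and the count follows.
\end{proof}

\section{Spectra of the preconditioned matrices}\label{sec:spectra}

When $B$ is ill-conditioned, a small additive error says little about the preconditioned matrix. We therefore rescale $B$ by balancing before we apply Theorem \ref{thm:main}. We shall use the inequality
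\begin{equation}\label{eq:elem}
\frac{(2+\delta/4)\epsilon}{1-(1+\delta/4)\epsilon}\le\frac{(2+\delta)\epsilon}{1-\epsilon},\qquad0\le\epsilon\le\tfrac12,\quad0<\delta\le1 .
\end{equation}
It follows from $1-(1+\delta/4)\epsilon\ge(1-\epsilon)(1-\delta/4)$ and $2+\delta/4\le(2+\delta)(1-\delta/4)$.

\subsection{General matrices}

\begin{theorem}\label{thm:rel}
Let $B$ be invertible, $0<\delta\le1$ and $\tau\ge0$. There is an invertible $C\in\cA$ such that for every invertible $D\in\cA$, every integer $r\ge0$ and every $\epsilon$ with $\tau\le\epsilon\le\frac12$,
\[
D^{-1}B-I\in\cS(r,\epsilon)\quad\Longrightarrow\quad C^{-1}B-I\in\cS\Big(\frac{Kr}\delta,\ \frac{(2+\delta)\epsilon}{1-\epsilon}\Big).
\]
If $\tau>0$, then $C$ can be computed by $O(\log^2(2\cond B+\cond B/\tau))$ matrix operations.
\end{theorem}

\begin{proof}
Let $P$ be the balanced matrix of $BB^*$ in $\cA$, and put $M=P^{-1/2}B$. By (\ref{eq:mono}), $\|M\|\le\cond B$. Apply Theorem \ref{thm:main} to $M$, with parameters $\delta/36$ and $\tau$, to obtain $Y\in\cA$. Let $\widetilde Y\in\cA$ be the result of replacing the zero singular values of $Y$ by $1$. We put $C=P^{1/2}\widetilde Y$.

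Suppose that $B=D(I+R+E)$ with $\rank R\le r$ and $\|E\|\le\epsilon$. Then
\[
\tfrac14DD^*\preceq_rBB^*\preceq_r\tfrac94DD^* ,
\]
and Lemma \ref{lem:balance} gives $\frac18DD^*\preceq_{4r}P\preceq_{8r}\frac{27}4DD^*$. Hence at most $12r$ singular values of $G=P^{-1/2}D$ lie outside $[\frac13,3]$. Moving them into this interval gives $\Gamma\in\cA$ with
\[
\|\Gamma\|\le3,\qquad\|\Gamma^{-1}\|\le3,\qquad\rank(G-\Gamma)\le12r .
\]
Since $M=G(I+R+E)$, we obtain a splitting
\[
M=\Gamma+R_1+\Gamma E,\qquad\rank R_1\le13r,\qquad\|\Gamma E\|\le3\epsilon .
\]
We apply (\ref{eq:strong}) to it and use $c(\Gamma E)=\Gamma c(E)$. This gives
\[
Y=Y_1+R_2,\qquad Y_1=\Gamma\big(I+c(E)+E'\big),
\]
where $\rank R_2=O(r/\delta)$ and $\|E'\|\le\delta\epsilon/4$.

The matrix $Y_1$ is invertible, because $\|c(E)+E'\|\le5/8$. Thus the nullity of $Y$ is at most $\rank R_2$, and
\[
\rank(\widetilde Y^{-1}-Y_1^{-1})=\rank(\widetilde Y-Y_1)\le2\rank R_2 .
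\]
Consequently $C^{-1}B-I=\widetilde Y^{-1}M-I$ differs by a matrix of rank $O(r/\delta)$ from
\[
Y_1^{-1}\Gamma(I+E)-I=\big(I+c(E)+E'\big)^{-1}\big(E-c(E)-E'\big).
\]
The norm of this matrix is at most the left side of (\ref{eq:elem}).
\end{proof}

\begin{remark}
If $C^{-1}B-I\in\cS(k,t)$, then at most $2k$ singular values of $C^{-1}B$ lie outside $[1-t,1+t]$. This is the form of clustering used in \cite{ChanYeung,Hon} for CG applied to the normal equations.
\end{remark}

\subsection{Hermitian matrices}

For Hermitian $B$ and Hermitian invertible $D$ put
\[
\mathcal{E}(B,D)=|D|^{-1/2}(B-D)|D|^{-1/2}.
\]
If $D$ is positive definite, then $\mathcal{E}(B,D)\in\cS(k,t)$ means exactly that at most $k$ eigenvalues of $D^{-1}B$ lie outside $[1-t,1+t]$. In general, $|D|^{-1}B$ is similar to $Q+\mathcal{E}(B,D)$, where $Q=D|D|^{-1}$ is Hermitian and unitary. So by interlacing, $\mathcal{E}(B,D)\in\cS(k,t)$ implies that all but $2k$ eigenvalues of $|D|^{-1}B$ lie within $t$ of $\pm1$. This is the aim of absolute value preconditioning for MINRES \cite{PestanaWathen,Hon}.

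\begin{theorem}\label{thm:herm}
Let $B$ be Hermitian and invertible, $0<\delta\le1$ and $\tau\ge0$. There is a Hermitian invertible $C\in\cA_U$ such that for every Hermitian invertible $D\in\cA_U$, every integer $r\ge0$ and every $\epsilon$ with $\tau\le\epsilon\le\frac12$,
\[
\mathcal{E}(B,D)\in\cS(r,\epsilon)\quad\Longrightarrow\quad\mathcal{E}(B,C)\in\cS\Big(\frac{Kr}\delta,\ \frac{(2+\delta)\epsilon}{1-\epsilon}\Big).
\]
If $B$ is positive definite, so is $C$. If $\tau>0$, then $C$ can be computed by a number of matrix operations that is polynomial in $n$, $\log\cond B$ and $\log(2+1/\tau)$.
\end{theorem}

\begin{proof}
We may take $U=I$. Let $P$ be given by Lemma \ref{lem:indef}, and put $M=P^{-1/2}BP^{-1/2}$. Apply Theorem \ref{thm:main} to $M$, with parameters $\delta/324$ and $\tau$. Take the real part of the resulting diagonal matrix and replace its zero diagonal entries by $1$. If $B$ is positive definite, also replace each entry by its modulus. Call the result $Y$ and put $C=PY$. Then $\mathcal{E}(B,C)=\mathcal{E}(M,Y)$. The operation count follows from the bound on $\|M\|$ in Lemma \ref{lem:indef}.

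Suppose that $\mathcal{E}(B,D)=R+E$ with $R,E$ Hermitian, $\rank R\le r$ and $\|E\|\le\epsilon$. With $G=P^{-1}|D|$ and $Q=D|D|^{-1}$ we have
\[
M=G^{1/2}(Q+R+E)G^{1/2}.
\]
By Lemma \ref{lem:indef}, changing at most $6r$ diagonal entries of $G$ gives a diagonal matrix $\Gamma$ with diagonal entries in $[\frac19,9]$. The change affects at most $6r$ rows and $6r$ columns. We thus have a splitting
\[
M=\Gamma Q+R_1+\Gamma^{1/2}E\Gamma^{1/2},\qquad\rank R_1\le13r,\qquad\|\Gamma^{1/2}E\Gamma^{1/2}\|\le9\epsilon .
\]
By (\ref{eq:strong}), the real part formed above agrees, except in $O(r/\delta)$ diagonal positions, with
\[
Y_1=\Gamma N,\qquad N=Q+c(E)+E',
\]
where $E'$ is real and diagonal and $\|E'\|\le\delta\epsilon/4$.

The diagonal entries of $N$ have the signs of those of $Q$, and their moduli are at least $1-(1+\delta/4)\epsilon>0$. If $B$ is positive definite, then so is $Q+R+E$, and $Q$ has at most $r$ negative entries. In every case, therefore, $Y$ also agrees with $Y_1$ except in $O(r/\delta)$ diagonal positions. So $\mathcal{E}(M,Y)-\mathcal{E}(M,Y_1)$ has rank $O(r/\delta)$. Finally, $\mathcal{E}(M,Y_1)$ differs by a matrix of rank at most $13r$ from
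\[
|N|^{-1/2}\big(E-c(E)-E'\big)|N|^{-1/2},
\]
whose norm is at most the left side of (\ref{eq:elem}).
\end{proof}

\subsection{Sequences of matrices}

\begin{definition}
A sequence $(Z_n)$ with $Z_n\in\mathbb{C}^{n\times n}$ is \emph{properly clustered at zero} if for every $\epsilon>0$ there is $r$ such that $Z_n\in\cS(r,\epsilon)$ for all $n$.
\end{definition}

The index $n$ may run through any infinite set. Finitely many terms do not affect the definition.

\begin{corollary}\label{cor:universal}
Let $B_n\in\mathbb{C}^{n\times n}$ be invertible, and let $\cA_n\subseteq\mathbb{C}^{n\times n}$ be unital $*$-algebras. Let $C_n$ be computed by Theorem \ref{thm:rel} with $\delta=1$ and $\tau=1/n$. If $(D_n^{-1}B_n-I)$ is properly clustered at zero for some invertible $D_n\in\cA_n$, then so is $(C_n^{-1}B_n-I)$.

If the $B_n$ are Hermitian, $\cA_n=\cA_{U_n}$ and $C_n$ is computed by Theorem \ref{thm:herm} instead, the same holds for $\mathcal{E}(B_n,D_n)$ and $\mathcal{E}(B_n,C_n)$, with $D_n$ Hermitian.
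\end{corollary}

\begin{proof}
For $0<\epsilon\le1/2$ and $n\ge1/\epsilon$, each theorem turns membership of $\cS(r,\epsilon)$ into membership of $\cS(Kr,6\epsilon)$.
\end{proof}

\begin{remark}
The same argument applies when $r$ depends on $n$. This matters for multilevel Toeplitz matrices, where proper clusters are in general impossible \cite{ST}. If some $D_n$ achieves rank $r_n$ at accuracy $\epsilon\in[1/n,1/2]$, then $C_n$ achieves rank $Kr_n$ at accuracy $6\epsilon$.
\end{remark}

\section{Application to functions of Toeplitz matrices}\label{sec:toeplitz}

We return to the matrices of \cite{Hon}. Let $A_n[f]=[a_{j-k}]_{j,k=1}^n$, where the $a_k$ are the Fourier coefficients of $f$. Let $\Omega_n$ be the cyclic shift, with $\Omega_ne_j=e_{j+1}$ and $\Omega_ne_n=e_1$. For a trigonometric polynomial $t=\sum t_ke^{\ii k\theta}$ put $S_n[t]=\sum t_k\Omega_n^k$. This circulant has the eigenvalues $t(2\pi j/n)$. We have $c_n[f]=S_n[\sigma_nf]$, where
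\[
\sigma_nf=\sum_{|k|<n}(1-|k|/n)a_ke^{\ii k\theta}
\]
is the Fej\'er mean. For continuous $f$ it converges uniformly to $f$.

\begin{remark}
It follows that $\|g(c_n[f])^{-1}\|$ can be bounded only if $g\circ f$ has no zeros. If $f$ is real and $g$ is real on the real axis, then $g$ has constant sign on $[\min f,\max f]$, and this interval contains the spectrum of $A_n[f]$. So the boundedness hypothesis of \cite{Hon} forces the Hermitian matrices $\sin A_n[f]$ and $\cos A_n[f]$ to be definite. The next theorem covers indefinite matrices as well.
\end{remark}

\begin{theorem}\label{thm:toeplitz}
Let $f$ be continuous, complex-valued and $2\pi$-periodic, and let $g$ be entire. Suppose that $g\circ f$ has finitely many zeros in a period, that $f$ is infinitely differentiable near each of them, and that each has finite order. Let $n$ run through an infinite set on which $B_n=g(A_n[f])$ is invertible.

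(a) For the circulants $C_n$ in the first part of Corollary \ref{cor:universal}, the sequence $(C_n^{-1}B_n-I)$ is properly clustered at zero.

(b) Let $f$ be real and let $g$ be real on the real axis. For the circulants $C_n$ in the second part of Corollary \ref{cor:universal} and every $\epsilon>0$, the number of eigenvalues of $|C_n|^{-1}B_n$ at distance more than $\epsilon$ from $\{-1,1\}$ is bounded independently of $n$.
\end{theorem}

\begin{proof}
By Corollary \ref{cor:universal} it is enough to exhibit suitable circulants $D_n$ for large $n$. We suppress the index $n$ where possible, and write $X\equiv Y$ if $\rank(X-Y)$ is bounded independently of $n$.

Let $\cK$ be the set of bounded sequences that are properly clustered at zero. It is a closed two-sided ideal in the algebra of bounded sequences with the supremum norm. Hence, if $X,Y$ are bounded, $X-Y\in\cK$ and $h$ is entire, then $h(X)-h(Y)\in\cK$. By \cite[Theorem 1]{ChanYeung}, $A_n[v]-c_n[v]\in\cK$ for every continuous $2\pi$-periodic $v$.

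\emph{A circulant adapted to the zeros.} Let $\theta_1,\dots,\theta_s$ be the zeros of $g\circ f$, and put $p(\theta)=\prod_j(1-\cos(\theta-\theta_j))^m$. For $m$ large enough there is $\gamma>0$ with $p\le\gamma|g\circ f|$. By Hermite interpolation there is a trigonometric polynomial $f_0$ such that $f-f_0$ vanishes to order at least $4m$ at each $\theta_j$. Then
\[
f=f_0+p^2v
\]
with $v$ continuous. If $f$ is real, we take $f_0$ and $v$ real. Put
\[
N=S_n[p],\qquad f_n=f_0+p^2\sigma_nv,\qquad S=S_n[f_n],\qquad H=A_n[v]-c_n[v]\in\cK .
\]
Uniformly in $\theta$ we have $|f_n-f|\le o(1)p^2$, and so $|g\circ f_n-g\circ f|\le o(1)|g\circ f|$. For large $n$, therefore,
\[
|g\circ f_n|\ge\tfrac12|g\circ f|\ge p/(2\gamma).
\]
Thus $g(S)$ has at most $s$ zero eigenvalues, and $N=g(S)N_1$ with bounded circulants $N_1$.

Let $q$ be the monic polynomial whose zeros are those of $g$ in the disc $|z|\le\|f\|_\infty+1$, counted with multiplicity. The function $q/g$ is bounded on this disc. So for large $n$ we also have $q(S)=g(S)N_2$ with bounded circulants $N_2$.

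\emph{Comparison with the Toeplitz matrix.} For any continuous $u$, the matrices $\Omega_nA_n[u]$ and $A_n[u]\Omega_n$ differ from $A_n[e^{\ii\theta}u]$ in one row and in one column, respectively. Hence $A_n[tu]\equiv S_n[t]A_n[u]\equiv A_n[u]S_n[t]$ for each fixed trigonometric polynomial $t$. With $A=A_n[f]$ this gives
\[
A\equiv A',\qquad A'=S_n[f_0]+NA_n[v]N=S+NHN .
\]
On a sufficiently large fixed circle,
\begin{multline*}
(zI-A')^{-1}-(zI-S)^{-1}\\
=N(zI-S)^{-1}\big[H+HN(zI-A')^{-1}NH\big](zI-S)^{-1}N ,
\end{multline*}
because $N$ commutes with $S$. By Cauchy's formula there are $H_1,H_2\in\cK$ with
\begin{equation}\label{eq:NHN}
q(A')=q(S)+NH_1N,\qquad g(A')=g(S)+NH_2N .
\end{equation}
Write $g=q^2h+\varphi$, where $h$ is entire and $\varphi$ is a polynomial. Since $q(A)\equiv q(A')$ and $\varphi(A)\equiv\varphi(A')$,
\begin{equation}\label{eq:qHq}
g(A)-g(A')\equiv q(A')\big[h(A)-h(A')\big]q(A').
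\end{equation}
The middle factor belongs to $\cK$, because $A-A'$ is bounded in norm and in rank. By (\ref{eq:NHN}),
\[
q(A')=g(S)(N_2+N_1H_1N)=(N_2+NH_1N_1)g(S).
\]
Combining this with (\ref{eq:NHN}) and (\ref{eq:qHq}), we find $H_3\in\cK$ such that
\[
g(A)-g(S)\equiv g(S)H_3\,g(S).
\]

\emph{Conclusion.} Let $D$ be the circulant obtained from $g(S)$ by replacing its zero eigenvalues by $1$. Then $D$ is bounded and $B_n-D\equiv DH_3D$. Hence $D^{-1}B_n-I\equiv H_3D\in\cK$, which proves (a). In case (b), $D$ is Hermitian and
\[
\mathcal{E}(B_n,D)\equiv\big(D|D|^{-1/2}\big)H_3\big(D|D|^{-1/2}\big)\in\cK .
\]
So $\mathcal{E}(B_n,C_n)$ is properly clustered at zero, which proves (b).
\end{proof}

The comparison matrices $D_n$ use the positions and orders of the zeros, in the spirit of \cite{PottsSteidl,ChanPottsSteidl}. The preconditioners $C_n$ are computed from $B_n$ alone.

\section{Examples}\label{sec:examples}

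In this section $\cA$ is the algebra of circulants. The first two examples show that the norm bounds in Theorems \ref{thm:main}, \ref{thm:rel} and \ref{thm:herm}, with $\tau=0$, are sharp as $\delta\to0$.

\medskip
Example 1: Let $B=2e_1e_n^*$, which is a Toeplitz matrix. Then $B\in\cS(1,0)$. Also $B-\Omega_n\in\cS(0,1)$, since this is a signed permutation matrix. Suppose that a circulant $X$ satisfies
\[
B-D\in\cS(r,\epsilon)\quad\Longrightarrow\quad B-X\in\cS(kr,\gamma\epsilon)
\]
for all circulants $D$ and all $r,\epsilon$. Taking $D=0$ gives $\rank X\le k+1$. The orthogonal projection $\Pi$ onto the kernel of $X$ is circulant, so $\|\Pi e_j\|^2=(\tr\Pi)/n$ for every $j$. Taking $D=\Omega_n$ now gives
\[
\gamma\ge\|B-X\|\ge\|\Pi B\Pi\|=2\|\Pi e_1\|\,\|\Pi e_n\|\ge2\Big(1-\frac{k+1}n\Big).
\]
So no constant below $2$ is possible in (\ref{eq:weak}), even if the rank may grow by a factor $k=o(n)$. By Corollary \ref{cor:scheme}, this loss is caused entirely by asking one matrix to serve all accuracies.

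\medskip
Example 2: Let $0<\epsilon\le1/2$ and $B=(1-\epsilon)I+2\epsilon e_1e_1^*$. Both $D^{-1}B-I$ and $\mathcal{E}(B,D)$ lie in $\cS(0,\epsilon)$ for $D=I$, and in $\cS(1,0)$ for $D=(1-\epsilon)I$. Suppose that $C^{-1}B-I$, or $\mathcal{E}(B,C)$, has rank at most $k$. Then all but $k+1$ eigenvalues of $C$ equal $1-\epsilon$. Compressing to the corresponding eigenspace as in Example 1, we see that the same matrix has norm at least
\[
\frac{2\epsilon}{1-\epsilon}\Big(1-\frac{k+1}n\Big).
\]

\medskip
Example 3: Let $g=\sin$ and $f(\theta)=1-\cos\theta$. The eigenvalues of $c_n[f]$ lie in $[1/n,2]$, so those of $\sin c_n[f]$ are at least $\sin(1/n)\ge2/(\pi n)$. The eigenvalues of $A_n[f]$ are $1-\cos(j\pi/(n+1))$, and they are at most $\pi^2/(32n)$ for $j\le\sqrt n/4$. By the minimax principle, at least $\lfloor\sqrt n/4\rfloor$ eigenvalues of $(\sin c_n[f])^{-1}\sin A_n[f]$ are at most $\pi^3/64<1/2$.

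On the other hand, $\sin A_n[f]$ is positive definite, and $\sin f$ has a single zero, of order two. By Theorems \ref{thm:herm} and \ref{thm:toeplitz}(b), our circulants $C_n$ are positive definite, and only a bounded number of eigenvalues of $C_n^{-1}\sin A_n[f]$ lie outside any fixed neighbourhood of $1$.

\medskip
Example 4: Let $g=\cos$ and $f(\theta)=(\frac\pi2-10^{-4})\cos(\theta^2)-\frac\pi4$ on $[-\pi,\pi]$. Clusters at $\pm1$ were observed numerically for this problem in \cite[Example 5]{Hon}, with the preconditioner $|\cos c_n[f]|$. The function $\cos f$ vanishes at the six points where $f=-\pi/2$, so the results of \cite{Hon} on the preconditioned matrix do not apply. These zeros are simple and lie in $(-\pi,\pi)$, where $f$ is smooth. Hence Theorem \ref{thm:toeplitz}(b) gives proper clusters at $\pm1$ for $|C_n|^{-1}\cos A_n[f]$, along those $n$ for which $\cos A_n[f]$ is invertible.

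\end{document}
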